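# Strengthened Lift-and-Project Facets and Deepest Cuts Can Be Exponentially Weaker than One Gomory Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lift-and-project algorithm of Balas, Ceria and Cornuéjols first chooses a facet or a deepest cut for a disjunction on one variable, and then strengthens it by the formula of Balas and Jeroslow. We show that this can be exponentially worse than reading a Gomory cut from the optimal tableau. We construct mixed 0-1 programs with $p$ 0-1 variables, one continuous variable and $O(p^2)$ constraints, for which the Gomory cut at the lexicographically largest LP optimum yields the convex hull. Strengthened facets leave the LP value unchanged for $\Omega(p)$ rounds, and $2^{\Omega(p)}$ of them are needed to close the gap exactly, for every choice of facets and multipliers. On a second family, one Gomory cut again closes the gap. There the algorithm with deepest cuts, started at the same vertex and keeping its first cut, needs $2^{\Omega(p)}$ iterations under the $\ell_1$, $\ell_2$ and $\ell_\infty$ normalizations, with or without cut lifting.

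**Key Words:** Cutting planes, lift-and-project, Gomory cuts, cut strengthening, lower bounds.

## 1 Introduction

Many cutting planes for mixed 0-1 programs are obtained in two steps. An inequality is derived from the disjunction $x_j=0\vee x_j=1$, and its coefficients are then improved using the integrality of the other variables, as in Balas and Jeroslow [BJ80]. When the first step uses one row of the optimal tableau, the result is Gomory's mixed integer cut [G60]. Balas, Ceria and Cornuéjols [BCC93] proposed to optimize the first step, by searching for a facet of the convex hull of the disjunction or for a deepest cut. They showed that the Gomory cut belongs to their family of strengthened cuts, and their experiments favored the optimized members of that family. Balas and Perregaard [BP03] later identified strengthened lift-and-project cuts with Gomory cuts from other bases.

It is well understood that the best inequality before strengthening need not be the best one afterwards. Finding a violated split cut is NP-hard [CL03], and [FLT11] and [Bo12] study computationally how the first step should be carried out. For a different algorithm, a planar example in [BCDJ21] shows that the strongest cut can be a bad choice. None of this tells us whether optimizing before strengthening can cost more than a few extra rounds.

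Nor do the known lower bounds. Those of Cornuéjols and Li [CoL02] on rank and of Dash [D10] on the number of cuts apply to Gomory cuts as well. The linear rank of a single knapsack constraint [CD01] does separate lift-and-project cuts from Gomory cuts, but only when strengthening is omitted: one strengthened facet solves that example (see Section 2.1). We know of no earlier bound of either kind that separates strengthened facets or deepest cuts from the Gomory cut of an optimal basis.

In this paper we show that the loss can be exponential. In our first example, one Gomory cut gives the convex hull, while strengthened facets need $\Omega(p)$ rounds to move the LP value and $2^{\Omega(p)}$ cuts to close the gap. Since $p$ rounds, or $2^{O(p)}$ cuts, suffice without strengthening, both bounds are tight up to the constants. A second example extends the exponential bound to the deepest cuts of [BCC93], including those computed in the space of the fractional variables and then lifted. The round bound also has a pure 0-1 version.

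The reason is geometric. The integrality of a set of variables can improve a cut only if everything that the cut removes lies within $\ell_1$ distance 1 of a face of the cube on which all those variables are fixed. In our examples the useful split involves almost all the variables. Near the corresponding faces, we arrange that the inequalities leading to this split are dominated, so the first step never selects them.

We borrow several techniques. Half-integral points are used for rank bounds in [CCH89] and [CoL02], and are combined with expansion in [BGHMP06]. Our closure operation is of the kind used in [AR03], and the elimination of wide clauses is from [BW01]. Following points of small positive height goes back to [CKS90].

Section 2 describes the strengthening step, constructs the examples and states the results. Section 3 shows that the examples are hard for all split cuts except those of one special kind. Section 4 shows that facets and deepest cuts do not produce the cuts needed, and Section 5 discusses the scope of the bounds.

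## 2 Strengthened Cuts

All polytopes below lie in $[0,1]^p\times\mathbb R$. We write points as $w=(x,y)$, where $x$ is 0-1 constrained and $y$ is continuous. Let $N=\{1,\dots,p\}$ and $x(C)=\sum_{i\in C}x_i$. A *literal* is one of the functions $x_i$, $1-x_i$.

For a polytope $K'$, the set of its points with $x$ integral is denoted by $K'^{\,0}$. For $j\in N$, the faces $K'\cap\{x_j=0\}$ and $K'\cap\{x_j=1\}$ are the two *sides*, and $P_j(K')$ is their convex hull. Inequalities are written $\ell\ge0$, with $\ell$ affine. A *tight point* of $\ell$ is a point on one of the sides at which $\ell=0$.

### 2.1 The strengthening step

0. *Take an inequality $\ell\ge0$ valid for $P_j(K')$. For each $k\ne j$, choose a literal $z_k\in\{x_k,1-x_k\}$.*

1. *Choose $u_0,v_0>0$, numbers $u_k,v_k\ge0$, and affine functions $f,g$ that are nonnegative on $K'$, such that*
$$\ell+u_0x_j=f+\sum_{k\ne j}u_kz_k,\qquad \ell+v_0(1-x_j)=g+\sum_{k\ne j}v_kz_k. \tag{1}$$

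2. *For $k\neq j$, let $\delta_k=\max_{m\in\mathbb Z}\min\{u_k+mu_0,\ v_k-mv_0\}$. Let $m_k$ attain the maximum, with $m_k=0$ whenever possible.*

3. *Output the cut $\ell'\ge0$, where $\ell'=\ell-\sum_{k\ne j}\delta_kz_k$.*

Put $\pi=x_j+\sum_{k\ne j}m_kz_k$. By (1), both $\ell'+u_0\pi$ and $\ell'+v_0(1-\pi)$ are nonnegative on $K'$. Hence

$$\ell'(w)\ge0\quad\text{for every }w\in K'\text{ with }\pi(w)\le0\text{ or }\pi(w)\ge1. \tag{2}$$

Since $\pi$ has integer coefficients, $\ell'\ge0$ is a split cut, valid for $K'^{\,0}$.

This is the usual form of the Balas-Jeroslow formula, namely (16)–(17) of [BCC93] with $\beta^1=\beta^2$. We do not consider rescaling the two sides separately when $\beta^1\ne\beta^2$, which cannot arise for a cut with tight points on both sides. The formulas of [BCC93] may also lower the coefficient of $y$, but only when all tight points have $y$ at its lower bound. This does not happen for a facet that cuts off a point, nor for the deepest cuts below (see the end of Section 4.3).

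All choices in Steps 0 and 1 are free. Thus we allow any complementing of variables, any multipliers, and strengthening in the nonbasic space of any basis. Taking all $u_k=v_k=0$ leaves $\ell$ unchanged.

The step can be very effective. Consider the knapsack $x(N)\le q+\frac12$ with $q$ integer, $1\le q<p$, and let $j=q+1$. The inequality $\sum_{i\le q}(1-x_i)-\frac12x_j\ge0$ defines a facet of $P_j$. Take $u_0=v_0=\frac12$. For $i\le q$ take $z_i=1-x_i$ and $(u_i,v_i)=(1,0)$, and for $i>j$ take $z_i=x_i$ and $(u_i,v_i)=(0,1)$. Every $\delta_i$ equals $\frac12$, and the strengthened cut is $x(N)\le q$.

### 2.2 Strengthening is local

Let $S^+=\{k:m_k>0\}$ and $S^-=\{k:m_k<0\}$.

**Lemma 2.1** *We have $\delta_k\ge0$ for all $k$, and $\delta_k>0$ for $k\in S^+\cup S^-$. Every $w\in K'$ with $\ell(w)\le0$ satisfies*
$$\sum_{k\in S^-}z_k(w)\le w_j,\qquad \sum_{k\in S^+}z_k(w)\le1-w_j .$$
*Both inequalities are strict if $\ell(w)<0$.*

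**Proof.** The choice $m=0$ gives the value $\min\{u_k,v_k\}\ge0$, and $m_k\ne0$ only if it does strictly better. This proves the first assertion. If $m_k<0$, then $u_k+m_ku_0\ge\delta_k>0$, so $u_k>u_0$. By (1),
$$u_0w_j\ge\ell(w)+u_0w_j\ge u_0\sum_{k\in S^-}z_k(w),$$
and the first inequality is strict if $\ell(w)<0$. The argument for $S^+$ is the same. ∎

### 2.3 The examples

**Lemma 2.2** *There is a constant $0<\rho<10^{-3}$ such that, for all large $p$ and $r=\lfloor\rho p\rfloor$, some family of $5^7p$ seven-element subsets of $N$, called blocks, has the following properties.*

*(a) Every subset of $N$ with at least $p/4$ elements contains a block.*

*(b) Any $m\le2r$ blocks cover at least $5m$ elements.*

**Proof.** Choose the blocks independently and uniformly. For large $p$, a fixed set of $\lceil p/4\rceil$ elements contains a given block with probability at least $5^{-7}$. So (a) fails with probability at most $2^pe^{-p}$.

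Let $\rho=1/(200e^65^7)$. For $1\le m\le2r$, the probability that some $m$ blocks lie in a common set of $5m$ elements is at most
$$\binom{5^7p}{m}\binom p{5m}\Big(\frac{5m}p\Big)^{7m}\le\Big(25e^65^7\,\frac mp\Big)^m\le4^{-m}.$$
So (b) fails with probability at most $1/3$. ∎

From now on, $p=2q+1$ is large and the blocks are fixed. Define
$$s=x(N)-q,\qquad D_1=\sum_{i\le q}(1-x_i),\qquad D_2=\sum_{i>q+1}x_i,\qquad D=D_1+D_2,$$
so that
$$s=x_{q+1}-D_1+D_2. \tag{3}$$
Let $L$ consist of the literals $x_1,\dots,x_{q+1}$ and $1-x_{q+1},\dots,1-x_p$. Every variable has at least one literal in $L$.

The objective is always to maximize $y$. The polytope $K$ is defined by $0\le x\le1$, $y\ge0$ and
$$y\le s,\qquad y\le1-s, \tag{4}$$
$$y\le x(C)+2b,\qquad y\le7-x(C)+2b\qquad\text{for all blocks }C\text{ and all }b\in L. \tag{5}$$
By Lemma 2.2(a), the constraints (5) have the following effect.

> **(Z)** If some literal of $L$ vanishes at $x$, and $x$ has at least $p/4$ zeros or at least $p/4$ ones, then $y\le0$.

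Let $d=\lfloor p/8\rfloor$. The polytope $\hat K$ is defined by $0\le x\le1$, $y\ge-p$, (4), (5) and
$$y\le D-d+(2d+2)x_{q+1},\qquad y\le D-d+(2d+2)(1-x_{q+1}). \tag{6}$$
Both polytopes have $O(p^2)$ constraints, with integer data of magnitude $O(p)$. Let $w^*=(x^*,\frac12)$, where $x^*=(1,\dots,1,\frac12,0,\dots,0)$ has $q$ ones.

**Theorem 2.3** *For both $K$ and $\hat K$, the LP value is $\frac12$ and the mixed 0-1 optimum is $0$. The point $w^*$ is the lexicographically largest LP optimum. It is a nondegenerate vertex, and the Gomory cut from its only fractional 0-1 variable is $y\le0$. For $K$, this cut yields $\operatorname{conv}K^0$.*

A *relaxation* is a polytope defined by the original constraints and any subset of the cuts generated so far. A *round* adds any number of cuts, derived from relaxations that use only cuts of earlier rounds. A *strengthened facet* is the output of Section 2.1 when $K'$ is a relaxation and $\ell\ge0$ defines a facet of $P_j(K')$. If $P_j(K')$ is not full dimensional, we allow any valid inequality.

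**Theorem 2.4** *There is a constant $\varepsilon>0$ such that the following hold for $K$, for all large odd $p$.*

*(a) After at most $\varepsilon p$ rounds of strengthened facets, the LP value is still $\frac12$.*

*(b) After at most $2^{\varepsilon p}$ strengthened facets, the LP value is still positive.*

*Both statements remain true if some of the cuts are arbitrary unstrengthened lift-and-project cuts.*

Deepest cuts and lifted cuts need not be facets, so they call for a separate result. The next algorithm is the general procedure of [BCC93] with Normalization 1, 3 or 4, applied to $\hat K$.

**Deepest Cut Algorithm**

0. *Let $K'=\hat K$ and $\bar w=w^*$.*

1. *If $\bar w=(\bar x,\bar y)$ has $\bar x$ integral, stop.*

2. *For one or more $j$ with $0<\bar x_j<1$, minimize $\ell(\bar w)$ over the inequalities $\ell\ge0$ valid for $P_j(K')$ whose coefficient vector has $\ell_1$, $\ell_2$ or $\ell_\infty$ norm at most 1. This may be done in the full space, or in the subspace where the integral components of $\bar x$ are fixed, followed by lifting.*

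3. *Strengthen these cuts and add them to $K'$. Any cut except the very first may be dropped.*

4. *Let $\bar w$ be any optimal vertex of $K'$ and go to 1.*

Lifting is as in [BCC93, Section 3.4]. The multipliers found in the subspace are kept. For each fixed variable, the literal that vanishes at $\bar x$ receives the larger of the two coefficients that these multipliers give it.

**Theorem 2.5** *For all large odd $p$, and however its choices are made, the Deepest Cut Algorithm needs more than $2^{\varepsilon p}$ cuts, and hence more than $2^{\varepsilon p}/p$ iterations, to bring the LP value to $0$.*

Finally, let $\bar K=\{x:(x,\frac12)\in K\}$. This is a pure 0-1 problem with no feasible solution.

**Theorem 2.6** *The Gomory cut at $x^*$, the unique minimizer of $D$ over $\bar K$, proves infeasibility. For all large odd $p$, the relaxation is still nonempty after at most $\varepsilon p$ rounds of strengthened cuts, provided that each cut has, before strengthening, a tight point on every nonempty side.*

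We prove Theorem 2.3 now, and the other three in Section 4.

**Proof of Theorem 2.3.** Let
$$Q=\{x\in[0,1]^p:0\le s\le1\},\qquad Q'=\{x\in Q:D_2\ge d\}.$$
These systems bound sums over nested sets of variables, so they are totally unimodular and have integral vertices. If $x$ is integral, (4) gives $y\le0$. It follows that
$$\operatorname{conv}K^0=Q\times\{0\}=K\cap\{y\le0\},\qquad Q'\times\{0\}\subseteq\operatorname{conv}\hat K^0, \tag{7}$$
and that both mixed 0-1 optima are $0$.

By (4), $y\le\frac12$, with equality only if $s=\frac12$. Among the points of the cube with $s=\frac12$, the lexicographically largest is $x^*$. Every literal in $L$ is at least $\frac12$ at $x^*$, so (5) is slack at $w^*$, and so is (6). The tight constraints are (4) and $p-1$ bounds, which are linearly independent.

Let $\sigma_1=s-y$ and $\sigma_2=1-s-y$ be the slacks of (4). By (3), the tableau row of $x_{q+1}$ is
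$$x_{q+1}=\tfrac12+D_1-D_2+\tfrac12\sigma_1-\tfrac12\sigma_2 .$$
The nonbasic 0-1 variables have integer coefficients. The Gomory cut is therefore $\sigma_1+\sigma_2\ge1$, that is, $y\le0$. ∎

In the terms of Section 2.1, this Gomory cut is the strengthening of $y\le D$. That inequality is valid for $P_{q+1}(K)$, but it is dominated there by $y\le x(C)$, for any block $C\subseteq\{q+2,\dots,p\}$.

## 3 Points That Survive Split Cuts

We call a strengthened cut *aligned on* $T\subseteq N$ if $|T|\ge p-5r$ and all the variables $x_k$, $k\in T$, have the same nonzero coefficient in $\pi$. This section shows that aligned cuts are indispensable.

### 3.1 Half-integral points

Call $U\subseteq N$ *closed* if any $m\le r$ blocks, none of them contained in $U$, cover at least $4m$ elements outside $U$. The sets $\emptyset$ and $N$ are closed.

**Lemma 3.1** *Every $W\subseteq N$ has a smallest closed superset $\overline W$. If $|W|\le r$, then $|\overline W|\le5|W|$ and $\overline W$ contains at most $r$ blocks.*

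**Proof.** Let $U$ and $U'$ be closed, and take $m\le r$ blocks, none contained in $U\cap U'$. Suppose $m_1$ of them are not contained in $U$. These cover at least $4m_1$ elements outside $U$. The others lie in $U$ but not in $U'$, so they cover at least $4(m-m_1)$ elements of $U\setminus U'$. Hence $U\cap U'$ is closed, and $\overline W$ exists.

Let $|W|\le r$. Take a largest family $\mathcal G$ of at most $2r$ blocks that covers at most $4|\mathcal G|$ elements outside $W$. Lemma 2.2(b) gives $|\mathcal G|\le|W|$. So the union $U$ of $W$ and these blocks has at most $5|W|$ elements. It is closed, since a family violating the definition could be added to $\mathcal G$. Finally, $r+1$ blocks cover more than $5r$ elements. ∎

For $|W|\le r$, a *$W$-point* is a vector $x\in\{0,\frac12,1\}^p$ such that

- $x_i=\frac12$ for all $i\notin\overline W$, and
- every block contained in $\overline W$ has a coordinate equal to 0 and a coordinate equal to 1.

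The center of the cube is an $\emptyset$-point. A $W$-point has at most $5|W|$ integral coordinates, and satisfies $\frac12\le x(C)\le7-\frac12$ for every block $C$.

**Lemma 3.2** *Let $x$ be a $W$-point.*

*(a) If $W_1\subseteq\overline W$ and $|W_1|\le r$, then resetting the coordinates outside $\overline{W_1}$ to $\frac12$ gives a $W_1$-point.*

*(b) Let $|W|\le r-2$, and let $i\ne l$ satisfy $x_i=x_l=\frac12$. There is a vector $\xi$ with $\xi(N)=0$, which is zero at $i$, $l$ and the integral coordinates of $x$, such that the four vectors $x\pm\xi\pm\frac12(e_i-e_l)$ are $(W\cup\{i,l\})$-points.*

**Proof.** Part (a) follows from $\overline{W_1}\subseteq\overline W$.

For (b), consider the blocks contained in $\overline{W\cup\{i,l\}}$ but not in $\overline W$. There are at most $r$ of them. Since $\overline W$ is closed, Hall's theorem assigns to each of them four of its elements outside $\overline W$, with no element assigned twice. For each such block, choose two of the four that differ from $i$ and $l$, and set $\xi$ to $\frac12$ on one and $-\frac12$ on the other. Set $\xi=0$ elsewhere. In all four vectors, each of these blocks then has a 0 and a 1, and the blocks contained in $\overline W$ keep theirs. ∎

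### 3.2 Rounds

For $0\le t\le r$, let $X_t$ be the set of points $(x,\frac12)$ such that $s(x)=\frac12$ and $x$ is a $W$-point for some $|W|\le t$. Then $X_r\subseteq K$, and $X_0$ contains the point with all coordinates $\frac12$. By Lemma 3.2(b), for every $j$ the set $X_2$ contains points with $x_j=0$ and with $x_j=1$.

**Lemma 3.3** *Let $0\le t\le r-2$ and $X_{t+2}\subseteq K'$. A strengthened cut for $K'$ that is not aligned on any set is satisfied by all points of $X_t$.*

**Proof.** Let $(x,\frac12)\in X_t$. Since $2\pi(x)$ is an integer, by (2) we may assume $\pi(x)=\frac12$. Then $\pi$ has a nonzero coefficient on $T=\{k:x_k=\frac12\}$. As the cut is not aligned on $T$, two indices $i,l\in T$ have different coefficients.

By Lemma 3.2(b), each of the two points $(x\pm\frac12(e_i-e_l),\frac12)$ is a midpoint of two points of $X_{t+2}$, and so lies in $K'$. One of them has $\pi\le0$ and the other has $\pi\ge1$. Both satisfy the cut by (2), and so does their midpoint. ∎

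### 3.3 The number of cuts

Fix $\varepsilon=\rho^2/400$.

**Proposition 3.4** *Suppose that at most $2^{\varepsilon p}$ cuts, each obtained by Section 2.1 from some relaxation, bring the LP value of $K$ or $\hat K$ to $0$. Then one of them has the following properties, for some $T\subseteq N$.*

*(i) It is aligned on $T$.*

*(ii) Up to a positive factor, it reads $h(x)-y\ge0$, where $h$ is a nonnegative combination of literals of variables outside $T$.*

*(iii) For every $j$, the relaxation from which it is derived has a point with $y>0$ and $x_j\in\{0,1\}$.*

**Proof.** For a $W$-point $x$, let $\tilde x$ be obtained by adding a common amount to all the fractional coordinates so that $s(\tilde x)=\frac12$. This amount is at most $5r/(2(p-5r))<1/100$ in absolute value. In particular, $D_2(\tilde x)>d$.

Say that $x$ *survives* a set of cuts if, for all small $\eta>0$, the point $(\tilde x,\eta)$ satisfies these cuts and the original constraints. Every $W$-point survives the empty set of cuts.

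By (7), every cut holds at $(x',0)$ for all $x'$ in the cube close to $\tilde x$. Suppose that $x$ does not survive the cut $\ell'\ge0$. Then $y$ has a negative coefficient in $\ell'$, and $\ell'(\cdot,0)$ has a local minimum over the cube at $\tilde x$, of value $0$. Hence, up to a positive factor, $\ell'=h-y$, where $h$ is a positive combination of some (possibly no) literals that vanish at $x$.

For any cut of the form $h-y\geq 0$, with $h$ a positive combination of literals of distinct variables, call the set of these literals its *clause*. A clause is *wide* if it has at least $r/2$ literals.

**Claim.** *There is a $W_0$-point $x^0$, with $|W_0|\le r/20$, at which every wide clause of the given cuts has a literal equal to 1.*

Start at the center of the cube. At a $W$-point with $|W|\le r/20$, at most $r/4$ coordinates are integral, so every wide clause has at least $r/4$ fractional literals. Some fractional literal therefore occurs in at least a fraction $r/(8p)$ of the wide clauses that have no literal equal to 1 yet. Lemma 3.2(b) sets this literal to 1, keeps the integral coordinates, and adds at most two elements to $W$. After $\lfloor r/40\rfloor$ such steps, the number of wide clauses left is at most
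$$2^{\varepsilon p}\exp\Big(-\frac r{8p}\Big\lfloor\frac r{40}\Big\rfloor\Big)<1.$$
This proves the claim.

Let $\mathcal X$ be the set of $W$-points, over all $W\supseteq W_0$ with $|W|\le r$, that agree with $x^0$ on its integral coordinates. The final LP value is $0$, so there is a first cut $\ell'\ge0$ that some $x\in\mathcal X$ does not survive. Let $K'$ be the relaxation from which it is derived. All of $\mathcal X$ survives the cuts of $K'$, and Lemma 3.2(b) applied to $x^0$ gives (iii).

All the literals in the clause of $\ell'$ vanish at $x$. So none equals 1 at $x^0$, and the clause is not wide. Let $R$ be its set of variables and $W_1=W_0\cup R$, so that $|W_1|\le r-2$. Lemma 3.2(a) turns $x$ into a $W_1$-point $x^1\in\mathcal X$ at which the clause still vanishes. Let $T=\{k:x^1_k=\frac12\}$. Then $|T|\ge p-5r$ and $T\cap R=\emptyset$, which gives (ii).

It remains to prove (i). Every $x'\in\mathcal X$ at which the clause vanishes satisfies
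$$0<\pi(\tilde x')<1, \tag{8}$$
by (2), because $(\tilde x',\eta)$ lies in $K'$ and violates the cut.

Suppose that $i,l\in T$ have different coefficients in $\pi$. The two vectors $x^1+\xi\pm\frac12(e_i-e_l)$ of Lemma 3.2(b) lie in $\mathcal X$, and the clause vanishes at both. Their shifted versions differ by $e_i-e_l$, so their values of $\pi$ differ by at least 1. This contradicts (8). Thus the coefficients on $T$ are all equal. They are not zero, since $\pi(\tilde x^1)$ would then be an integer, again contradicting (8). ∎

## 4 Lower Bounds for the Cutting Plane Algorithms

### 4.1 Aligned cuts

For a cut aligned on $T$, define
$$A=\{k\in T\setminus\{j\}:z_k=x_k\},\qquad B=\{k\in T\setminus\{j\}:z_k=1-x_k\}.$$
We say that $A$ or $B$ *vanishes* at a point if all its literals $z_k$ do. Let $n_0=q-5r-2$, and note that $n_0\ge p/4$.

**Lemma 4.1** *Suppose that a cut is aligned on $T$, and that some $w\in K'$ has $\ell(w)\le0$ and $0\le s(w)\le1$. Then $|A|,|B|\ge n_0$. One of the two sets vanishes at all tight points with $x_j=0$, and the other vanishes at all tight points with $x_j=1$.*

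**Proof.** Let $c\ne0$ be the common coefficient. Then $m_k=c$ on $A$ and $m_k=-c$ on $B$. So one of the two sets lies in $S^-$ and the other in $S^+$, and Lemma 2.1 gives the last assertion.

The same lemma gives $\sum_{k\in A\cup B}z_k(w)\le1$. Since the 0-1 coordinates of $w$ sum to a number between $q$ and $q+1$, this forces $|A|,|B|\le q+2$. As $|A|+|B|\ge2q-5r$, each set has at least $n_0$ elements. ∎

### 4.2 Facets

**Lemma 4.2** *Let $K'$ be a relaxation of $K$ with $P_j(K')$ full dimensional. No strengthening of a facet of $P_j(K')$ is aligned.*

**Proof.** Suppose otherwise. Lemma 4.1 applies, with any tight point as $w$. Choose a side on which a literal of $x_j$ belonging to $L$ vanishes, and call it the first side. Of the sets $A$ and $B$, let $Y_1$ be the one that vanishes at the tight points of the first side, and $Y_2$ the one that vanishes at those of the second.

A facet cannot lie in two different hyperplanes $z_k=0$, and $|Y_2|\ge2$. Hence there are an index $k\in Y_2$ and a tight point $w$ with $z_k(w)>0$. This point must be on the first side, so $Y_1$ vanishes at it. By (Z), it has $y=0$, and by (7) it belongs to $\operatorname{conv}K^0$. But $\ell'(w)\le\ell(w)-\delta_kz_k(w)<0$, which contradicts the validity of the cut. ∎

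**Proof of Theorem 2.4.** An unstrengthened cut has $\pi=x_j$ and is not aligned. Also, $P_j(K')$ contains $Q\times\{0\}$, so it is full dimensional as soon as one side has a point with $y>0$.

For (a), we show by induction that $X_{r-2t}$ satisfies all the cuts of the first $t$ rounds, for $0\le t\le r/2$. This holds for $t=0$. A relaxation used in round $t\geq1$ contains $X_{r-2t+2}\supseteq X_2$, so all its $P_j$ are full dimensional. By Lemma 4.2 no cut of the round is aligned, and Lemma 3.3 completes the step. Since $\varepsilon p\le\lfloor r/2\rfloor$, part (a) follows.

If (b) failed, Proposition 3.4 would give an aligned cut with $P_j(K')$ full dimensional, contrary to Lemma 4.2. ∎

**Proof of Theorem 2.6.** On $\bar K$, equation (3) reads $x_{q+1}=\frac12+D_1-D_2$. The Gomory cut from this row is $0\ge1$.

Identify $\bar K$ with the slice $y=\frac12$ of $K$, and repeat the induction above. Each relaxation contains $X_2$, so both its sides are nonempty. A cut therefore has a tight point on a side where a literal of $L$ vanishes. If the cut were aligned, Lemma 4.1 and (Z) would give $y\le0$ at this point, whereas $y=\frac12$. So no cut is aligned, and Lemma 3.3 applies. ∎

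### 4.3 Deepest cuts

The constraints (6) serve to determine the first cut of the algorithm. Let $\varphi=D-d-y$.

**Lemma 4.3** *Before strengthening, the first cut of the Deepest Cut Algorithm is a positive multiple of $\varphi\ge0$.*

**Proof.** The only possible index is $j=q+1$. By (6), $\varphi\ge0$ is valid for $P=P_{q+1}(\hat K)$.

Consider first the full space. Let $\tau=(d+\frac12)/p$. Obtain $w$ from $w^*$ by lowering $y$ by $\tau$ and moving each $x_i$, $i\ne q+1$, a distance $\tau$ into the cube. The $p$ nonzero coefficients of $\varphi$ are all $\pm1$. So $\varphi(w)=0$, and in each of the three norms $w$ is a nearest point to $w^*$ in the half-space $\varphi\ge0$.

Obtain $w^0$ from $w$ by setting $x_{q+1}=0$ and adding $1/(4q)$ to every other $x_i$. Obtain $w^1$ by setting $x_{q+1}=1$ and subtracting $1/(4q)$ instead. Their midpoint is $w$, and both have $s=\frac12$, $y<\frac12$ and $\varphi=0$. Since $\tau$ tends to $\frac18$, all literals of variables other than $x_{q+1}$ exceed $\frac19$ at both points. Each block has at least six such variables, so (5) is slack.

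Apart from a bound on $x_{q+1}$, the only constraint tight at $w^0$ or $w^1$ is therefore one of (6), which reduces to $\varphi\ge0$ on that side. It follows that $P$ coincides with the half-space $\varphi\ge0$ near $w$.

For a valid normalized inequality, the violation $-\ell(w^*)$ is at most the distance from $w^*$ to $w$ in the dual norm, with equality only if $\ell(w)=0$. The normalized multiple of $\varphi$ attains this bound. So every optimal $\ell$ vanishes at $w$, and is therefore a positive multiple of $\varphi$.

Now consider the subspace of $x_{q+1}$ and $y$. There the convex hull of the two sides is the rectangle $[0,1]\times[-p,-d]$. The same argument, with the nearest point $(\frac12,-d)$, shows that the optimal inequality is $-d-y\ge0$. At each of $(0,-d)$ and $(1,-d)$, the only tight constraints are bounds on $x$ and one constraint of (6). By complementary slackness each side uses only these, and the coefficient of $y$ forces the multiplier of (6) to be 1. Both sides thus give coefficient 1 to each literal of $D$, and the lifted cut is $\varphi\ge0$. ∎

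Since strengthening only tightens a cut on the cube, all later relaxations satisfy $\varphi\ge0$.

**Lemma 4.4** *If $(x,y)\in\hat K$ satisfies $\varphi\ge0$ and $y>0$, then $x$ has fewer than $n_0$ zeros and fewer than $n_0$ ones.*

**Proof.** We have $0<s<1$ and $D>d$, and (3) gives $|D_1-D_2|\le1$. Suppose that $x$ has at least $n_0$ zeros. By (Z), no literal of $L$ vanishes, so all the zeros have indices above $q+1$. Then $D_2\le q-n_0=5r+2$, and $D\le10r+5<d$, a contradiction. The case of $n_0$ ones is the same, with $D_1$ in place of $D_2$. ∎

**Proof of Theorem 2.5.** Suppose that $2^{\varepsilon p}$ cuts suffice, and take the cut and the set $T$ of Proposition 3.4. Up to a positive factor, the cut before strengthening is
$$\ell=G(x)-y,\qquad G=h+\sum_{k\ne j}\delta_kz_k .$$
The function $G$ is nonnegative on the cube, whereas $D-d$ is not. By Lemma 4.3 this is not the first cut, so Lemma 4.4 applies to its relaxation $K'$.

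The current vertex $\bar w$ has $\bar x_j$ fractional, so it lies outside $P_j(K')$ and $\ell(\bar w)<0$. Hence $\bar y>0$ and $0<s(\bar x)<1$, and Lemma 4.1 gives $|A|,|B|\ge n_0$.

At every tight point, $A$ or $B$ vanishes, so $y\le0$ by Lemma 4.4. Since $y=G(x)\ge0$ there, we get $G(x)=0$. As $\delta_k>0$ on $A$, this shows that
$$x_k=0\quad\text{for all }k\in A,\text{ at every tight point on either side.} \tag{9}$$

By Lemma 4.4, $A$ does not vanish at $\bar w$. Choose $k\in A$ with $\bar x_k>0$. The strict form of Lemma 2.1 gives $\bar x_k<1$. Since $h$ does not involve $x_k$, the coefficient of $x_k$ in $\ell$ is $\delta_k>0$.

The vertices of $P_j(K')$ lie on the two sides, and there are finitely many of them. By (9), the inequality $\ell-\theta x_k\ge0$ is therefore valid for $P_j(K')$ for small $\theta>0$. Its coefficient vector has no larger norm than that of $\ell$, and $\bar w$ violates it by strictly more. Since $\bar x_k$ is fractional, the same holds in the subspace. In either case, $\ell$ was not optimal in Step 2, a contradiction. ∎

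We can now justify the remark on the coefficient of $y$ in Section 2.1. Every iterate has $\bar x\in Q$, and $Q\times\{-d\}\subseteq\operatorname{conv}\hat K^0$. So, in the full space or in the subspace, a point of $P_j(K')$ nearest to $\bar w$ has $y\ge-d-\frac12>-p$. A deepest cut vanishes at such a point, and hence has a tight point with $y$ above its lower bound.

## 5 Scope of the Bounds

Theorem 2.4 is tight up to the value of $\varepsilon$. By sequential convexification [BCC93, Corollary 2.3], $p$ rounds give the convex hull. For the number of cuts, consider the inequalities
$$y\le\sum_{i\le t}|x_i-a_i|,\qquad a\in\{0,1\}^t,$$
which are linear on the cube. For $t=p$ they follow from (4). Each one with $t-1$ terms is valid for $P_t$ of a relaxation satisfying two of those with $t$ terms. Thus $2^p-1$ lift-and-project cuts give $y\le0$. Each is implied by at most $p+1$ inequalities from a minimal description of the corresponding $P_t$.

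The LP optimum in Theorem 2.3 is not unique, and we select it lexicographically. For Theorem 2.4(a) this can be avoided. With the objective $y-D/p^2$, the point $w^*$ is the unique optimum over $K$ and its Gomory cut still yields the convex hull. The center of the cube at height $\frac12$ survives $\varepsilon p$ rounds of strengthened facets, so these close less than a fraction $1/p$ of the gap.

The exponential bounds concern closing the gap exactly. We do not know whether exponentially many cuts are needed to close half of it. Theorem 2.5 also does not cover normalizations imposed on the multipliers, which can select dominated inequalities [FLT11]. Our examples show that selecting a dominated inequality can be an advantage, since it may be the one that strengthens well.
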